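\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\X}{\mathcal X}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\step}[1]{\par\smallskip\noindent$\star$ \underline{#1}:}

\title{Does ambiguity aversion reduce risky positions?\\
Discounted entropic penalties and convex portfolio constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
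We consider robust utility maximization from terminal wealth with a discounted entropic penalty. The market is of Black--Scholes type, the invested amounts lie in a closed convex set, the utility is smooth and satisfies the Inada conditions, and the discount rate is deterministic. We ask whether a more ambiguity averse investor chooses a less volatile portfolio. Without discounting she always does. Under conic constraints, any nonzero discounting makes this fail for some utility. It holds for all drifts, horizons and time-dependent discount rates if and only if the utility is logarithmic and the constraint set is a cone. With a constant positive rate, it holds for power utilities under conic constraints, but for logarithmic utility under bounded rectangular constraints it fails at some wealth levels for every long horizon. Finally, for conic constraints and relative risk aversion bounded away from zero and infinity, the robust investor never holds more than the Merton investor if and only if her risk tolerance is convex.
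\end{abstract}

\noindent{\bf Key words:} robust utility maximization, entropic penalty, convex constraints, comparative statics, risk tolerance, Black's equation.

\medskip
\noindent{\bf MSC Classification (2020):} 91G10, 93E20, 35B50.

\section{Introduction}

An investor who distrusts her model may evaluate each strategy under all competing models and charge each model for its distance to the reference one. Following Anderson, Hansen and Sargent \cite{AHS}, she then solves
\[
\sup_{H}\ \inf_{Q}\ \big\{\text{discounted utility under }Q+\beta\times\text{discounted entropy of }Q\big\}.
\]
A small weight $\beta$ means strong aversion to ambiguity. Skiadas \cite{Sk} and Bordigoni, Matoussi and Schweizer \cite{BMS} described the inner problem by a quadratic backward equation. Faidi, Matoussi and Mnif \cite{FMM} treated the outer problem in complete markets, and Matoussi, Mezghani and Mnif \cite{MMM} treated it when the invested amounts must lie in a convex set $K$.

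In the first example of \cite[Section 5]{MMM}, the utility is logarithmic, $K$ is a linear space and there is no discounting. The optimal position is $\beta/(1+\beta)$ times the classical one, and the authors note that its decrease with ambiguity aversion agrees with intuition. We ask how much of their model shares this property.

In other models of ambiguity, monotonicity has been obtained by Maenhout \cite{Ma} and by Garces and Shen \cite{GS}, who rescale the penalty to make the problem homothetic, and by Lin and Riedel \cite{LR} for multiple priors. Gollier \cite{Go} found counterexamples for static smooth ambiguity preferences, and Vardas and Xepapadeas \cite{VX} found that robustness can raise holdings in a model with several ambiguous assets. For expected utility in an unconstrained Black--Scholes market, Xia \cite{Xia} proved that a more risk averse investor invests less; see also Borell \cite{Bo} and K\"allblad and Zariphopoulou \cite{KZ}. Xia's theorem applies to the entropic criterion when there is neither discounting nor a constraint, because the criterion is then an expected utility. With discounting it is not one, since it depends on when uncertainty is resolved (Strzalecki \cite{St}). We know of no earlier comparison theorem in $\beta$ for the discounted criterion with general utility.

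We work with constant market coefficients, a deterministic discount rate $\delta$, no consumption, and a smooth utility $U$ satisfying the Inada conditions. The size of a position is measured by the volatility of wealth. Our results are the following.
\begin{itemize}
\item If $\delta\equiv0$, the position is monotone in $\beta$ for every $U$ and every $K$. If $\delta\not\equiv0$ and $K$ is a cone, then every pair of weights is ranked the wrong way, at some wealth, for some $U$ (Theorem \ref{T1}).
\item Monotonicity holds for all drifts, horizons and time-dependent rates if and only if $U$ is logarithmic and $K$ is a cone (Theorem \ref{T2}). So the utility and the type of constraint in the first example of \cite{MMM} are the only ones for which the intuition survives arbitrary discounting.
\item Let $K$ be a cone and let relative risk aversion be bounded away from $0$ and $\infty$. The robust position is below Merton's for all weights, horizons and rates if and only if $-U'/U''$ is convex. Constant rates suffice to detect a failure, and the ratio of the two positions is unbounded over this class of utilities (Theorem \ref{T3}, Corollary \ref{Cor}).
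\item With a constant rate, monotonicity holds for power utilities when $K$ is a cone (Theorem \ref{T4}). For logarithmic utility and bounded rectangular constraints, as in the second example of \cite{MMM}, it fails at some small wealth for every $\delta>0$, every pair of weights and every long horizon (Theorem \ref{T5}). Neither discounting nor the constraint produces this reversal alone.
\end{itemize}
The mechanism is as follows. Discounting makes distortions of the remote future cheap, so an ambiguity averse investor expects to profit little from late trading. She behaves in part as if her horizon were shorter, and a shorter horizon can increase demand. Horizon effects in expected utility were studied by Gollier and Zeckhauser \cite{GZ}, who identified the role of convex risk tolerance. Grossman and Vila \cite{GV} showed that a constraint alters the portfolio even where it does not bind.

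Section 2 sets up the problem and Section 3 describes the optimal strategy. Section 4 treats general discount rates. Section 5 contains the comparison with the Merton investor and the two examples. The regularity of the value function is proved in the Appendix.

\section{Problem formulation}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ under $P$, with its augmented filtration. The bond is constant and the risky returns are $b\,dt+\sigma\,dW_t$, with $b$ and $\sigma$ constant and $\sigma$ invertible. Put $\theta=\sigma^{-1}b$. The vector $H_t$ of invested amounts must lie in a closed convex set $K\ni0$. We use the variable $h=\sigma'H\in C:=\sigma'K$. A strategy is a progressively measurable $C$-valued process $h$ with $\int_0^T|h_s|^2ds<\infty$ whose wealth
\[
dX_s=h_s\cdot(\theta\,ds+dW_s)
\]
stays nonnegative. The following assumptions are in force throughout.

\smallskip
\noindent{\bf (H1)} $\theta\cdot h>0$ for some $h\in C$.\\
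{\bf (H2)} $U\in C^\infty(0,\infty)$, $U'>0$, $U''<0$, $U'(0+)=\infty$ and $U'(\infty)=0$.\\
{\bf (H3)} The discount rate $\delta$ is a deterministic, nonnegative, $C^\infty$ function on $[0,T]$.

\smallskip
\noindent We write $U(0)=U(0+)$, $a_U=-U''/U'$, $\rho_U=1/a_U$ and $S_t=\exp(-\int_0^t\delta_sds)$. For $\beta\in(0,\infty)$, the criterion of \cite{BMS,MMM} for a terminal claim $\xi$ is
\begin{equation}\label{crit}
\inf_Q E_Q\Big[S_TU(\xi)+\beta\int_0^T\delta_sS_s\log Z^Q_s\,ds+\beta S_T\log Z_T^Q\Big].
\end{equation}
Here $Q\ll P$ has density process $Z^Q$ and finite entropy $\Hc(Q|P)$. Under such a $Q$, the process $W$ has a drift $q$, and $E_Q\log Z_t^Q=\frac12E_Q\int_0^t|q_s|^2ds$ \cite{Fo}. By Fubini's theorem, \eqref{crit} equals $S_T\Y(U(\xi))$, where
\begin{equation}\label{Y}
\Y(F)=\inf_QE_Q\Big[F+\int_0^T\frac{|q_s|^2}{2k_s}ds\Big],\qquad k_t=\frac1\beta\exp\Big(-\int_t^T\delta_sds\Big).
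\end{equation}
The functional $\Y$ is concave and nondecreasing. The function $k$ satisfies $k'=\delta k$ and $k\le1/\beta$. If $dY=\frac k2|\phi|^2ds+\phi\cdot dW$ with $\phi$ bounded, then for every $Q$
\begin{equation}\label{square}
E_Q\Big[Y_T+\int_0^T\frac{|q_s|^2}{2k_s}ds\Big]=Y_0+E_Q\int_0^T\frac{|q_s+k_s\phi_s|^2}{2k_s}ds .
\end{equation}
We shall also use the entropy inequality $E_QF+\beta\Hc(Q|P')\ge-\beta\log E_{P'}e^{-F/\beta}$.

\begin{Definition}
A claim $\xi$ is admissible from $x>0$ if $0\le\xi\le X_T$ for some strategy with $X_0=x$, and $E e^{\gamma|U(\xi)|}<\infty$ for all $\gamma>0$. We denote by $V(0,x)$ the supremum of $\Y(U(\xi))$ over such claims, and by $V(t,x)$ the same quantity for the problem started at time $t$.
\end{Definition}

Let $\Pi_C$ be the Euclidean projection on $C$. For $A>0$ put
\[
G(A)=\max_{h\in C}\Big(\theta\cdot h-\frac A2|h|^2\Big),\qquad \pi(A)=\Pi_C(\theta/A).
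\]
The maximum is attained at $\pi(A)$, and
\begin{equation}\label{strong}
\theta\cdot h-\tfrac A2|h|^2\le G(A)-\tfrac A2|h-\pi(A)|^2,\qquad h\in C .
\end{equation}
The function $G$ is convex, and $G'=-|\pi|^2/2$ is locally Lipschitz. Hence $|\pi|$ is nonincreasing. By (H1), $G>0$ and $\pi\neq0$. Since $0\in C$, we have $\theta\cdot\pi\ge A|\pi|^2$, so that
\begin{equation}\label{Gb}
|\pi(A)|\le|\theta|/A,\qquad 0<-AG'(A)\le G(A)\le|\theta|^2/(2A).
\end{equation}
We sometimes impose the following condition.

\smallskip
\noindent{\bf (H4)} There are a closed convex cone $C_0\supset C$ and $A_0>0$ such that $\vartheta:=\Pi_{C_0}\theta$ satisfies $\vartheta/A_0\in C$.

\smallskip
\noindent We then put $\vs=|\vartheta|$, so that $\theta\cdot\vartheta=\vs^2>0$. For $A\ge A_0$ we have $\pi(A)=\vartheta/A$ and $G(A)=\vs^2/(2A)$. Consequently
\begin{equation}\label{vis}
|\pi(A_1)|\le|\pi(A_2)|\quad\Longrightarrow\quad A_2\le\max(A_1,A_0).
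\end{equation}

\noindent{\bf Examples.} If $K$ is a cone, (H4) holds with $C_0=C$ and every $A_0$. If $K$ is a polyhedron, such as a rectangle, it holds with $C_0$ the tangent cone of $C$ at $0$. If $\theta/A_0\in C$, it holds with $C_0=\R^d$.

\section{The optimal strategy}

We write $\tau=T-t$ and
\[
a=-V_{xx}/V_x,\qquad A=a+kV_x .
\]
The letter $L$ denotes a constant that may change from line to line. The next result is proved in the Appendix.

\begin{Proposition}\label{reg}
(i) $V\in C^{1,2}([0,T]\times(0,\infty))$, $V_x>0$, $V_{xx}<0$, and
\begin{equation}\label{HJB}
V_t+V_xG(A)=0,\qquad V(T,\cdot)=U,\qquad 0\le-V_t\le|\theta|^2/(2k).
\end{equation}
If $K$ is a cone, $V$ is $C^\infty$ for $t<T$.

(ii) The optimal strategy is unique. It is $h_s^*=\pi(A(s,X_s))$ while $X_s>0$, and $0$ afterwards. The process $Y_s=V(s,X_s)$ satisfies $dY=\frac k2|\phi|^2ds+\phi\cdot dW$, where $\phi=V_xh^*$ and $|\phi|\le|\theta|/k$. The worst-case measure $Q^*$ has drift $-k\phi$.

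(iii) The value functions for two functions $k,\hat k$ differ by at most $\frac{|\theta|^2}2\int_0^T|1/k_s-1/\hat k_s|\,ds$.

(iv) For each compact $I\subset(0,\infty)$, the functions $V_x$ and $V_{xx}$ are H\"older continuous on $[0,T]\times I$. The exponent and the norms depend only on $I,U,C,\theta$, an upper bound for $T$, and positive lower and upper bounds for $k$.

(v) $V$ is the limit, in $C^{1,2}_{loc}$, of solutions $u$ of the equation in \eqref{HJB} on $[0,T]\times\R$ whose terminal data do not depend on $k$. For each $u$, the corresponding function $A$ is continuous and takes values in a compact subset of $(0,\infty)$. For $\tau>0$ one has $A\in C^1$, $G(A)\in C^{1,2}$ and
\begin{equation}\label{Aeq}
A_\tau=-G(A)_{xx}+(AG(A))_x-\delta k\,u_x .
\end{equation}
\end{Proposition}

\begin{Definition}
The \emph{exposure} is $e_\beta(t,x)=|\pi(A(t,x))|$, the volatility of the optimal wealth. The problem is \emph{monotone} if $e_{\beta_1}\le e_{\beta_2}$ on $[0,T]\times(0,\infty)$ whenever $\beta_1<\beta_2$.
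\end{Definition}

If $d=1$ or $K$ is a cone, all investors hold a single fund, and the exposure is proportional to the amount held. When two weights $\beta_1<\beta_2$ are compared, the index $i=1,2$ refers to $\beta_i$.

We need two estimates on $V$.

\begin{Lemma}\label{growth}
Let $K$ be a cone and $\rho_U(x)\le\bar cx$ with $\bar c>1$. Then $1/A\le1/a\le\bar cx$.
\end{Lemma}

\begin{proof}
Put $\gamma=1-1/\bar c$. Then $U$ is a concave function of $x^\gamma$, and we must show the same for $V(t,\cdot)$. Let $X^1,X^2$ be optimal from $x_1,x_2$, with strategies $h^1,h^2$. The function $\Psi(x_1,x_2)=(\frac12x_1^\gamma+\frac12x_2^\gamma)^{1/\gamma}$ is concave and increasing. By It\^o's formula, $\Psi(X^1+\eps,X^2+\eps)$ is dominated by the wealth of the strategy $\Psi_{x_1}h^1+\Psi_{x_2}h^2\in C$ started from $\Psi(x_1+\eps,x_2+\eps)$. The claim $\xi=\Psi(X_T^1,X_T^2)$ lies between $X^1_T$ and $X_T^2$, so it is admissible from that wealth. Moreover $U(\xi)\ge\frac12U(X^1_T)+\frac12U(X_T^2)$. Using the concavity of $\Y$ and letting $\eps\to0$, we get $V(t,\Psi(x_1,x_2))\ge\frac12V(t,x_1)+\frac12V(t,x_2)$.
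\end{proof}

\begin{Lemma}\label{small}
Let $U=\log$, assume (H4), and put $c(t)=\frac{\vs^2}2\int_t^T\frac{ds}{1+k_s}$. If $C=C_0$, then $V=\log x+c(t)$ and $h^*=\vartheta X/(1+k)$. In general,
\[
0\le\log x+c(0)-V(0,x)\le\beta A_0\,x\exp\Big(\Big(1+\frac1{2\beta}\Big)\vs^2T\Big).
\]
\end{Lemma}

\begin{proof}
For a cone, scaling gives $V(t,x)=\log x+V(t,1)$, and \eqref{HJB} determines $V(t,1)$. This proves the first claim and, as $C\subset C_0$, the first inequality.

For the second one, use $h=\vartheta X/(1+k)\in C$ until the first time $T_0$ at which $X\ge1/A_0$, and $h=0$ afterwards. The process $Y_t=\log X_t+c(t\wedge T_0)$ is as in \eqref{square}, with $\phi=1_{\{t<T_0\}}\vartheta/(1+k)$. Also $\log X_T\ge Y_T-c(0)1_{\{T_0<T\}}$. Let $P'$ have drift $-k\phi$. The last term of \eqref{square} is at least $\beta\Hc(Q|P')$, so the entropy inequality gives
\[
\Y(\log X_T)\ge Y_0-\beta\log E_{P'}\exp\big(c(0)1_{\{T_0<T\}}/\beta\big)\ge Y_0-\beta e^{c(0)/\beta}P'(T_0<T).
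\]
Under $P'$ the drift of $X$ is at most $\vs^2X$, whence $P'(T_0<T)\le A_0xe^{\vs^2T}$. Finally $c(0)\le\vs^2T/2$.
\end{proof}

\section{Monotonicity in the penalty weight}

We first fix the discount rate and let the utility vary.

\begin{Theorem}\label{T1}
(i) If $\delta\equiv0$, the problem is monotone for every $U$ and $K$.

(ii) Let $\delta\not\equiv0$, let $K$ be a cone and let $\beta_1<\beta_2$. Then there are a utility $U$ satisfying (H2) and $x>0$ such that $e_{\beta_1}(0,x)>e_{\beta_2}(0,x)$.
\end{Theorem}

\begin{proof}
(i) By Proposition \ref{reg}(v), it suffices to prove $A_1\ge A_2$ for the approximating solutions. This holds at $\tau=0$, and both functions solve \eqref{Aeq} without its last term. Put $f=(A_2-A_1)^+$. Since $G$ is strictly decreasing, Kato's inequality gives, in the sense of distributions,
\[
f_\tau\le\big((G(A_1)-G(A_2))^+\big)_{xx}+\big(1_{\{A_2>A_1\}}(A_2G(A_2)-A_1G(A_1))\big)_x .
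\]
Both expressions being differentiated are bounded in absolute value by $Lf$. Testing against $\exp(-\sqrt{1+x^2})$ and applying Gronwall's lemma, we get $f=0$.

(ii) We approximate the problem of reaching a goal, whose classical solution is a digital option (see Browne \cite{Br}).

\step{First step} \emph{the utilities.} For $\eps>0$ and $n\ge1$ put
\[
U^n(x)=-\frac1n\log\big(e^{-n\eps}+e^{-n(x-1)}+e^{-n^2(x-1)}\big)+\frac3n-\frac1{nx}.
\]
This function satisfies (H2). It is at least $\min(\eps,x-1)$ on $[1,\infty)$, and at most $\min(\eps,x-1,n(x-1))+3/n$ everywhere. So its conjugate $\tilde U^n(y)=\sup_x(U^n(x)-xy)$ is at most $\eps+3$, and $\limsup_n\tilde U^n(y)\le-y+\eps(1-y)^+$.

Let $\tilde P$ have density $\tilde Z=\exp(-\vartheta\cdot W_T-\vs^2T/2)$. Since $h\cdot(\theta-\vartheta)\le0$ on the cone $C$, every wealth process is a $\tilde P$-supermartingale. For $y>0$ and $Q$ with bounded drift $q$, we use $U^n(\xi)\le\tilde U^n(y\tilde Z/Z^Q_T)+y\xi\tilde Z/Z_T^Q$ and Fatou's lemma. The value $V^n_i$ for the utility $U^n$ then satisfies, for $\ell\in[0,1]$,
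\begin{equation}\label{dual}
\limsup_nV_i^n(0,1+\eps\ell)\le\eps\big(E(Z^Q_T-y\tilde Z)^++y\ell\big)+E_Q\int_0^T\frac{|q|^2}{2k_i}ds .
\end{equation}
Taking $Q=P$ and $y\to\infty$, we see that $V_i^n(0,1)\to0$. Clearly $V_i^n(0,1+\eps)\to\eps$.

\step{Second step} \emph{the value at an intermediate wealth.} Put $D=\{\vartheta\cdot W_T>0\}$ and $x^*=1+\eps\tilde P(D)$. Write $1_D=\frac12+\int_0^Tz\cdot dW$ and $d_i=\frac12E\int_0^Tk_i|z|^2ds$. We claim that, as $\eps\to0$, both $\liminf_n$ and $\limsup_n$ of $V_i^n(0,x^*)$ equal
\begin{equation}\label{exp}
\eps/2-\eps^2d_i+o(\eps^2).
\end{equation}
For the upper bound, use \eqref{dual} with $q=\eps\hat q$, $\hat q$ bounded, and $y=e^{\vs^2T/2}$, so that $D=\{y\tilde Z<1\}$. We have $(Z_T^Q-1)/\eps\to\int\hat q\cdot dW$ in $L^1$, and $P(y\tilde Z=1)=0$. So the right side of \eqref{dual} is
\[
\frac\eps2+\eps^2E\int_0^T\Big(\hat q\cdot z+\frac{|\hat q|^2}{2k_i}\Big)ds+o(\eps^2).
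\]
It remains to let $\hat q$ approach $-k_iz$ in $L^2$.

For the lower bound, the claim $1+\eps1_D$ is replicated from $x^*$ by holding nonnegative multiples of $\vartheta$. Hence $V_i^n(0,x^*)\ge\Y_i(\eps1_D)$. In the infimum defining $\Y_i(\eps1_D)$, only measures with $\Hc(Q|P)\le\eps/\beta_i$ matter. The variable $F=\frac12\int k_i|z|^2ds$ has an exponential moment, because $\int z\cdot dW$ is bounded \cite[Section 2.1]{Ka}. For these measures, the entropy inequality gives, uniformly in $Q$,
\[
E_QF\le\eps^{-1/2}\big(\Hc(Q|P)+\log Ee^{\sqrt\eps F}\big)\le d_i+o(1).
\]
Therefore
\[
E_Q\Big[\eps1_D+\int_0^T\frac{|q|^2}{2k_i}ds\Big]=\frac\eps2+E_Q\int_0^T\Big(\eps z\cdot q+\frac{|q|^2}{2k_i}\Big)ds\ge\frac\eps2-\eps^2(d_i+o(1)).
\]

\step{Third step} \emph{conclusion.} The function $w_i=-\exp(-k_i(0)V_i^n(0,\cdot))$ has $-w_i''/w_i'=A_i(0,\cdot)$, and the exposure is $\vs/A_i$. If $e_{\beta_1}(0,\cdot)\le e_{\beta_2}(0,\cdot)$, then $w_1$ is a concave function of $w_2$. The ratios
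\[
N_i=\frac{w_i(x^*)-w_i(1)}{w_i(1+\eps)-w_i(1)}
\]
then satisfy $N_1\ge N_2$. But $E\int_0^T|z|^2ds=1/4$, so by \eqref{exp} all limit points of $N_i$, as $n\to\infty$, are
\[
\frac12+\eps\Big(\frac{k_i(0)}8-d_i\Big)+o(\eps)=\frac12-\frac\eps2E\int_0^T\big(k_i(s)-k_i(0)\big)|z_s|^2ds+o(\eps).
\]
The last expectation is proportional to $1/\beta_i$. It is positive because $\delta\not\equiv0$ and $z$ does not vanish. Thus $N_1<N_2$ for $\eps$ small and then $n$ large.
\end{proof}

We now fix the utility and the constraint, and let the discount rate vary.

\begin{Theorem}\label{T2}
Fix $\sigma$, $U$ and $K\ne\{0\}$. The following are equivalent.

(a) The problem is monotone for every $T$, every $b$ satisfying (H1) and every $\delta$ satisfying (H3).

(b) $K$ is a cone and $U=c\log+c'$ for some $c>0$ and $c'\in\R$.
\end{Theorem}

\begin{proof}
Replacing $U$ by $cU+c'$ amounts to replacing $\beta$ by $\beta/c$. So (b) implies (a) by Lemma \ref{small}. Assume (a). Let $V^\kappa$ be the value at time $0$ for the horizon $T$, $\delta\equiv0$ and $k\equiv\kappa$, and put $a^\kappa=-V^\kappa_{xx}/V^\kappa_x$. We take $\theta=A_0v$ with $v\in C\setminus\{0\}$ and $A_0>0$. Then (H4) holds with $\vartheta=\theta$.

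\step{First step} \emph{$a^\kappa\le\max(a_U,A_0)$ for all $\kappa$ and $T$.} Let $\kappa_1>\kappa_2=\kappa$ and $\gamma\in(0,1)$. Start the problem at time $-\eps$, with a discount rate supported in $(-\eps,0)$ and of integral $\log(1/\gamma)$, and take $\beta_i=1/\kappa_i$. At time $0$ the value functions are $V^{\kappa_i}$, and $k_i(-\eps)=\gamma\kappa_i$. The bounds of Proposition \ref{reg}(iv) are uniform in $\eps$. Applying (a) at time $-\eps$ and letting $\eps\to0$, we obtain
\[
\big|\pi(a^{\kappa_1}+\gamma\kappa_1V_x^{\kappa_1})\big|\le\big|\pi(a^{\kappa}+\gamma\kappa V_x^{\kappa})\big|.
\]
Letting $\gamma\to0$ and using \eqref{vis}, we get $a^\kappa\le a^{\kappa_1}$ on the open set $\{a^\kappa>A_0\}$.

As $\kappa_1\to\infty$, \eqref{HJB} shows that $V^{\kappa_1}\to U$ uniformly. By concavity $V_x^{\kappa_1}\to U'$, so the integral of $a^{\kappa_1}$ over any compact interval tends to that of $a_U$. This proves the claim. In particular,
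\begin{equation}\label{cvx}
V^\kappa-U\ \text{ is a convex function of $U$ on every interval where }a_U\ge A_0 .
\end{equation}

\step{Second step} \emph{$U$ is logarithmic.} Let $I$ be a compact interval, $A_0=\min_Ia_U$ and $\kappa=1$. By \eqref{HJB}, as $T\to0$,
\[
\frac{V^1-U}T\longrightarrow\frac{|\theta|^2}2\,\zeta\quad\text{on }I,\qquad\text{where }\zeta=\frac{U'}{a_U+U'}\in(0,1).
\]
Since $I$ is arbitrary, \eqref{cvx} shows that $\zeta$ is a convex function of $u=U(x)$ on the whole range of $U$. Now $(1/\zeta-1)\,du=-d\log U'$ has infinite integral at both ends of this range, by the Inada conditions. So $\zeta$ tends to $0$ at any finite end.

A bounded convex function is nonincreasing in the direction of an infinite end. Hence, if the range had one or two finite ends, we would have $\zeta\le0$. So the range is $\R$ and $\zeta$ is constant. This means that $(1/U')'=a_U/U'$ is constant, and $U'(0+)=\infty$ gives $U'(x)=c/x$.

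\step{Third step} \emph{$K$ is a cone.} We may assume $U=\log$. Take $A_0=1$ and any $v\in C\setminus\{0\}$. By \eqref{cvx}, $f(y)=V^\kappa(e^y)-y$ is convex on $(-\infty,0]$. It is bounded, hence nondecreasing there. Lemma \ref{small}, with $C_0=\R^d$, gives $f\le c(0)=f(-\infty)$. Thus $f(0)=c(0)$, so the optimal constrained strategy from $x=1$ is also optimal without constraints. By uniqueness it equals $vX/(1+\kappa)$, where $X$ is a geometric Brownian motion. As $X$ is unbounded, $C$ contains the ray $\R_+v$.
\end{proof}

\section{Constant discount rates and examples}

The necessity part of Theorem \ref{T2} uses time-dependent rates. We now see what happens with constant ones, starting with the comparison between a robust investor and a classical one.

Let $K$ be a cone and assume

\smallskip
\noindent{\bf (H5)} $\underline cx\le\rho_U(x)\le\bar cx$ for some constants $\underline c>0$ and $\bar c>1$.

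\smallskip
\noindent The maximizer of $EU(\xi)$ holds $\vartheta R(\tau,x)$, where $R$ is described as follows \cite{CK,KZ}. With $B$ a real Brownian motion,
\[
\X(0,z)=(U')^{-1}(e^{-z}),\qquad\X(\tau,z)=E\,\X\big(0,z+\vs B_\tau-\tfrac12\vs^2\tau\big),\qquad R(\tau,\X)=\X_z .
\]
The function $R$ is smooth, satisfies $\underline cx\le R\le\bar cx$, and solves Black's equation
\begin{equation}\label{Black}
R_\tau=\tfrac12\vs^2R^2R_{xx},\qquad R(0,\cdot)=\rho_U .
\end{equation}
We write $e_\infty=\vs R$ for the exposure of this Merton investor.

\begin{Theorem}\label{T3}
Fix a market in which $K$ is a cone, and assume (H5). The following are equivalent.

(a) $\rho_U$ is convex.

(b) $e_\beta<e_\infty$ for all $T$, all $\beta$ and all $\delta$ satisfying (H3).

(c) $e_\beta(0,\cdot)\le e_\infty(0,\cdot)$ for all $T$, all $\beta$ and all constant $\delta$.
\end{Theorem}

\begin{proof}
Clearly (b) implies (c).

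\step{First step} \emph{(a) implies (b).} Put $\rho=1/a$, $r=1/A$ and $\zeta=kV_xr\in(0,1)$, so that $r=(1-\zeta)\rho$. From $V_\tau=\frac12\vs^2V_xr$ we get $\rho_\tau=\frac12\vs^2\rho^2(r_x-r/\rho)_x$. Since $\zeta/(1-\zeta)=kV_x\rho$, we have
\[
\zeta_x=\zeta(1-\zeta)(\rho_x-1)/\rho,\qquad r_x-r/\rho=(1-\zeta)^2(\rho_x-1).
\]
We obtain the robust analogue of Black's equation, whose additional term has a fixed sign:
\begin{equation}\label{rBlack}
\rho_\tau=\tfrac12\vs^2r^2\rho_{xx}-\vs^2\rho\,\zeta(1-\zeta)^2(\rho_x-1)^2 .
\end{equation}

Next, $RR_{xx}=(\log\X_z)_{zz}$. Averaging preserves log-convexity, so $R_{xx}\ge0$, as in \cite[Proposition 8]{KZ}. Convexity and (H5) also give $0\le\rho_U'\le\bar c$, that is, $0\le\X_{zz}\le\bar c\X_z$ at $\tau=0$. Gaussian integration by parts gives
\[
\X_{zzz}(\tau,z)=(\vs\tau)^{-1}E\big[B_\tau\,\X_{zz}(0,z+\vs B_\tau-\tfrac12\vs^2\tau)\big]\le L\tau^{-1/2}\X_z(\tau,z).
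\]
Thus $0\le RR_{xx}\le L\tau^{-1/2}$.

Let $f=\rho-R$. By Lemma \ref{growth}, $r<\rho\le\bar cx$. Subtracting \eqref{Black} from \eqref{rBlack}, we find that wherever $f>0$,
\[
f_\tau\le\tfrac12\vs^2r^2f_{xx}+\tfrac12\vs^2(\rho+R)R_{xx}f\le\tfrac12\vs^2r^2f_{xx}+L\tau^{-1/2}f .
\]
For $\eps>0$ and $\lambda>\vs^2\bar c^2$, the function $e^{-2L\sqrt\tau}f-\eps e^{\lambda\tau}(1+x^2)$ is negative at $\tau=0$, near $x=0$ and near $x=\infty$. By the last inequality it has no positive maximum. Hence $f\le0$, and $r<\rho\le R$.

\step{Second step} \emph{(c) implies (a).} Suppose, more generally, that for some $T$ and $N$ we have $e_\beta(0,\cdot)\le Ne_\infty(0,\cdot)$ for all $\beta$ and all constant $\delta$. Take $\beta=e^{-\delta T}/\kappa$, so that $k_t=\kappa e^{\delta t}$. By \eqref{HJB}, $0\le V(0,\cdot)-U\le|\theta|^2/(2\kappa\delta)$. As $\delta\to\infty$, the integral of $A(0,\cdot)$ over any compact interval therefore tends to that of $a_U+\kappa U'$. Letting then $\kappa\to0$, we obtain
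\begin{equation}\label{ratio}
\rho_U\le NR(T,\cdot).
\end{equation}
Under (c) this holds with $N=1$ for all $T$. So $R_\tau(0,\cdot)\ge0$, and \eqref{Black} gives $\rho_U''\ge0$.
\end{proof}

\begin{Corollary}\label{Cor}
Fix a market in which $K$ is a cone, a horizon $T$ and a number $N$. There are a utility satisfying (H2) and (H5), a constant $\delta$, a weight $\beta$ and a wealth $x$ such that $e_\beta(0,x)>Ne_\infty(0,x)$.
\end{Corollary}

\begin{proof}
Define $U$ by $\X(0,z)=e^z+\Phi(nz)$, where $\Phi$ is the standard normal distribution function. Then (H2) and (H5) hold, and $\rho_U(3/2)=1+n/\sqrt{2\pi}$. (Here $\sqrt{2\pi}$ is the usual numerical constant.) On the other hand, $\X(T,z)\ge e^z$ and $\X_z(T,z)\le e^z+(\vs\sqrt{2\pi T})^{-1}$. So $R(T,3/2)$ is bounded in $n$, and \eqref{ratio} fails for large $n$.
\end{proof}

\subsection*{Example 1: power utility and conic constraints}

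By Theorem \ref{T2}, power utilities admit reversals for suitable time-dependent rates. Constant rates exclude them.

\begin{Theorem}\label{T4}
Let $K$ be a cone, $U(x)=x^\eta/\eta$ with $\eta<1$ and $\eta\neq0$, and let $\delta$ be constant. Then the problem is monotone.
\end{Theorem}

\begin{proof}
Put $\varpi=1/(xA)$, so that $e_\beta=\vs x\varpi$, and put $N=xV_x>0$. Indicating the dependence on $k$ by a superscript, we get from \eqref{Y}
\begin{equation}\label{scale}
V^k(t,\lambda x)=\lambda^\eta V^{\lambda^\eta k}(t,x),\qquad\varpi^k(t,\lambda x)=\varpi^{\lambda^\eta k}(t,x).
\end{equation}
It therefore suffices to show that $\varpi(t,\cdot)$ is a nonincreasing function of $x^\eta$, for $t<T$.

\step{First step} \emph{two martingales.} By Lemma \ref{growth}, $\varpi$ is bounded, so the optimal wealth stays in $(0,\infty)$. Its generator under $Q^*$ is
\[
\Lc=\partial_t+(\theta-k\phi)\cdot h^*\,\partial_x+\tfrac12|h^*|^2\partial_{xx}.
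\]
This is also the linearization of \eqref{HJB}. That equation is invariant under dilations of $x$, so $\Lc N=0$. We also have $\Lc V=-\frac12k|\phi|^2$ and, differentiating \eqref{HJB} in time, $\Lc V_t=\frac12\delta k|\phi|^2$. As $\delta$ is constant,
\[
M:=-V_t+\delta(N/\eta-V)=\tfrac12\vs^2\varpi N+\delta(N/\eta-V)
\]
satisfies $\Lc M=0$.

Apply Proposition \ref{reg}(iii) to \eqref{scale} and differentiate at $\lambda=1$. This shows that $N/\eta-V$ is bounded, and so is $M$ by \eqref{HJB}. Since $V(s,X_s)$ has bounded drift and volatility, $N(s,X_s)$ and $M(s,X_s)$ are true $Q^*$-martingales. At time $T$,
\[
N=x^\eta,\qquad M=\frac{\vs^2}2\,\frac{N}{1-\eta+N/\beta}.
\]

\step{Second step} \emph{$M(t,\cdot)$ is a concave function of $N(t,\cdot)$.} We have $N(t,x)=E_{Q^*}X_T^\eta$. Comparison of one-dimensional diffusions gives $\eta N_x\ge0$. The strong maximum principle for the linear equation satisfied by $N_x$ then gives $\eta N_x>0$.

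We use the argument of Karlin and McGregor \cite{KM}; see also Hobson \cite{Ho}. Run three independent copies $X^1,X^2,X^3$ of the diffusion from $x_1<x_2<x_3$. The determinant with rows $(1,N(s,X_s^j),M(s,X_s^j))$ is a martingale, and it vanishes when two copies meet. If no two meet before $T$, the order is preserved, and the sign of the determinant at $T$ is fixed by the concavity of $M(T,\cdot)$ in $N(T,\cdot)$. By optional stopping it has the same sign at time $t$, which is the claim.

\step{Third step} \emph{conclusion.} Fix $t$ and use $n=N(t,x)$ as the variable. Its range is an interval with left end $0$. Indeed, by concavity, $N\le V(t,x)-V(t,0+)$ when $\eta>0$, and $N\le-2U(x/2)$ when $\eta<0$. From $1/\varpi=xa+kn$ we get
\[
V_n=\frac1{1-xa}=\frac1{1+kn-1/\varpi},\qquad V_{nn}=-V_n^2\Big(k+\frac{\varpi_n}{\varpi^2}\Big).
\]
The inequality $M_{nn}\le0$ now reads
\[
\frac{\vs^2}{2n}\,(n^2\varpi_n)_n+\delta V_n^2\Big(k+\frac{\varpi_n}{\varpi^2}\Big)\le0 .
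\]
So $n^2\varpi_n$ is nonincreasing wherever it is positive. If $\varpi_n(n_0)>0$, then $n^2\varpi_n\ge n_0^2\varpi_n(n_0)$ on $(0,n_0]$. This forces $\varpi\to-\infty$ as $n\to0$, which is impossible. Hence $\varpi_n\le0$. Since $n$ increases with $x^\eta$, the proof is complete.
\end{proof}

\subsection*{Example 2: logarithmic utility and rectangular constraints}

For $U=\log$, the problem is monotone if $\delta\equiv0$ or if $K$ is a cone. The next result shows what happens when discounting and position limits are combined. It covers every compact polyhedron, and in particular the bounded intervals in the second example of \cite[Section 5]{MMM}.

\begin{Theorem}\label{T5}
Let $U=\log$, let $K$ be compact and assume (H4). Fix a constant $\delta>0$ and $\beta_1<\beta_2$. For every sufficiently large $T$ there is $x\in(0,T^{-2}]$ such that $e_{\beta_1}(0,x)>e_{\beta_2}(0,x)$.
\end{Theorem}

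\begin{proof}
All functions are evaluated at time $0$, and we put $x_2=T^{-2}$. We show that the difference $V_2-V_1$ is negligible at $x_2$, and that monotonicity would keep it away from zero.

\step{First step} \emph{$V_2(x_2)-V_1(x_2)\to0$ as $T\to\infty$.} Let $m=\max_{h\in C}\theta\cdot h>0$ be attained at $\bar h$. Taking $Q=P$ and using Jensen's inequality, we get $V_i(x_2)\le\log(x_2+mT)$.

For a lower bound, fix $\gamma>0$ with $m_\gamma:=m-\gamma|\bar h|^2>0$. Write $X=x_2/2+y$ and use $h=(1-e^{-\gamma y})\bar h\in C$. Then $y$ stays positive, and $\psi=\gamma^{-1}\log(e^{\gamma y}-1)\le y$ satisfies
\[
d\psi=\big(m-\tfrac12\gamma|\bar h|^2e^{-\gamma y}\big)ds+\bar h\cdot dW,\qquad|\psi_0|=O(\log T).
\]
Hence $X_T\ge x_2/2$, and $P(X_T\le m_\gamma T)\le e^{-cT}$ for some $c>0$ and large $T$. The claim $X_T$ is admissible. Since $k_i\le1/\beta_i$, the entropy inequality gives
\[
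V_i(x_2)\ge-\beta_i\log EX_T^{-1/\beta_i}\ge\log(m_\gamma T)-o(1).
\]
Letting $\gamma\to0$, we conclude that $V_i(x_2)=\log(mT)+o(1)$ for $i=1,2$.

\step{Second step} \emph{very small wealth.} Put $N=1+(1+\frac1{2\beta_1})\vs^2$, $x_1=e^{-NT}$ and $x_0=x_1^2$. By Lemma \ref{small},
\begin{equation}\label{low}
V_i(x)=\log x+c_i+O(e^{-T})\quad\text{on }(0,x_1],
\end{equation}
where $c_i=\frac{\vs^2}2\int_0^T\frac{ds}{1+k_i(s)}$. A direct integration gives
\[
c_2-c_1\longrightarrow\Delta:=\frac{\vs^2}{2\delta}\log\frac{1+1/\beta_1}{1+1/\beta_2}>0 .
\]
Moreover $\log x\le V_i(x)\le\log x+\vs^2T/2$, so $V_i(x_2)-V_i(x_0)=O(T)$.

\step{Third step} \emph{conclusion.} Suppose that $e_{\beta_1}\le e_{\beta_2}$ on $(0,x_2]$ along a sequence $T\to\infty$. By \eqref{vis}, $A_2\le A_1+A_0$ there. So $\Theta=V_{1,x}/V_{2,x}$ satisfies
\[
(\log\Theta)_x=a_2-a_1\le A_0+\beta_1^{-1}e^{-\delta T}V_{1,x}.
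\]
The integral of the right side over $[x_0,x_2]$ is $O(T^{-2})$. By \eqref{low} and Cauchy's mean value theorem, $\Theta=1+O(e^{-T})$ at some point of $(x_0,x_1)$. Therefore $\Theta\le1+O(T^{-2})$ on $[x_1,x_2]$. Integrating against $dV_2$, we get
\[
V_1(x_2)-V_1(x_1)\le V_2(x_2)-V_2(x_1)+O(1/T).
\]
With \eqref{low} this gives $V_2(x_2)-V_1(x_2)\ge\Delta-o(1)$, contradicting the first step.
\end{proof}

\begin{Remark}
With logarithmic utility, multiplying $x$ and $K$ by the same factor multiplies the optimal portfolio by that factor. So the reversal also occurs at unit wealth, under a suitably large position limit. We make no claim about its size. We have not characterized the utilities for which the problem is monotone for all constant rates. Theorem \ref{T4} treats the power case, and Theorem \ref{T3} the comparison with the Merton investor.
\end{Remark}

\section{Appendix: proof of Proposition \ref{reg}}

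We write the equation forward in $\tau$, so that $k_\tau=-\delta k\le0$, and we put $L_0=|\theta|^2T/(2\min k)$.

\step{First step} \emph{approximating problems.} Let $\chi_n:\R\to[0,1]$ be smooth, equal to $1$ on $[1/n,n]$, and supported in $[1/(n+1),n+1]$. For $n\ge2$, define $U_n$ on $\R$ by $U_n''=\chi_nU''$ and $U_n=U$ on $[1/n,n]$. Then $U_n$ is concave and $U_n\ge U$ on $[0,\infty)$. Its derivative takes values in a compact interval $[p_-,p_+]\subset(0,\infty)$, and $U_n(x)\to-\infty$ for $x<0$. Put
\[
A_-=p_-\min k,\qquad A_+=\sup\big(-U_n''/U_n'+U_n'/\beta\big).
\]
Let $\hat G$ be the $C^1$ function equal to $G$ on $[A_-,A_+]$ and affine on each side of this interval. Let $\varphi:\R\to[p_-/2,2p_+]$ be smooth, with bounded derivative, and equal to the identity on $[p_-,p_+]$. Set
\[
\Lambda(\tau,p,m)=\varphi(p)\,\hat G\big(-m/\varphi(p)+k\varphi(p)\big).
\]
The derivatives $\Lambda_m$ and $\Lambda_p$ are bounded and locally Lipschitz, and $\Lambda_m$ is bounded away from $0$. By \cite[Theorem V.8.1]{LSU}, the uniformly parabolic problem
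\[
p_\tau=\partial_x\Lambda(\tau,p,p_x),\qquad p(0,\cdot)=U_n',
\]
has a bounded solution in $C^{1+\alpha/2,2+\alpha}([0,T]\times\R)$. Comparison with constants and with translates of $p$ gives $p_-\le p\le p_+$ and $p_x\le0$.

The function $u=U_n+\int_0^\tau\Lambda$ satisfies $u_x=p$ and $u_\tau=pw$, where $w=\hat G(A)$ and $A=-p_x/p+kp\ge A_-$. Schauder's estimates, applied to difference quotients in time, give $u_\tau\in C^{1,2}$ for $\tau>0$. Thus $w\in C^{1,2}$ and $A\in C^1$ there. From $p_\tau=(pw)_x$ we compute $A_\tau=-w_{xx}+(Aw)_x-\delta kp$. With $\mu=-\hat G'(A)>0$, this becomes
\begin{equation}\label{weq}
w_\tau=\mu w_{xx}+(w-\mu A)w_x+\mu\delta kp .
\end{equation}
The last term is nonnegative, so $w\ge G(A_+)$ by the maximum principle, that is, $A\le A_+$. Hence the truncations are inactive, and $u$ solves \eqref{Aeq} and the equation in \eqref{HJB}. By \eqref{Gb} and $A\ge kp$,
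\begin{equation}\label{ub}
0\le u_\tau\le\frac{|\theta|^2p}{2A}\le\frac{|\theta|^2}{2k},\qquad U_n\le u\le U_n+L_0 .
\end{equation}

\step{Second step} \emph{local bounds.} In this step $n$ is large, and the constants depend only on the quantities listed in (iv). Concavity and \eqref{ub} bound $p$ from above on compact subsets of $(0,\infty)$.

We next bound $A$ from above. Where $w\le G(1)$ we have $A\ge1$, so \eqref{Gb} gives $\mu\le w$ and $0\le w-\mu A\le w$. On $[x',x'']\subset(0,\infty)$ consider $\underline w=\eps e^{-\tau}(x-x')(x''-x)$. Choose $\eps$ so small that $\underline w<\min(G(1),w(0,\cdot))$ and $|\underline w_x|+|\underline w_{xx}|<1$. At a first contact point of $w$ and $\underline w$ we would have $w_\tau\le-w$, whereas \eqref{weq} gives $w_\tau>-w$. So $w>\underline w$. Thus $A$, and with it $|p_x|/p$, is locally bounded.

We now control $u$ near $x=0$ when $U(0)$ is finite. Given $\eps>0$, choose $L\ge U(1)-U(0)+L_0$ such that $U(x)\le U(0)+\eps+L\sqrt x$ on $[0,1]$. For $\gamma>0$ put
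\[
\bar u=U(0)+3\eps+Le^{|\theta|^2\tau}\sqrt{x+2\gamma}.
\]
For $n$ large, \eqref{ub} gives $u<\bar u$ on the parabolic boundary of $[0,T]\times[-\gamma,1]$. At a first contact point we would have
\[
\bar u_\tau\le u_\tau\le\frac{|\theta|^2u_x^2}{-2u_{xx}}\le\frac{|\theta|^2\bar u_x^2}{-2\bar u_{xx}}=\frac{\bar u_\tau}2,
\]
which is absurd. Hence
\begin{equation}\label{zero}
u<\bar u\quad\text{on }[0,T]\times[-\gamma,1].
\end{equation}

By \eqref{zero} if $U(0)$ is finite, and by \eqref{ub} otherwise, there are $x'\in(0,1)$ and $c>0$ with $u(\tau,1)-u(\tau,x')\ge c$. Together with the bound on $|p_x|/p$, this bounds $p$, and hence $A\ge kp$, locally from below.

The function $m=u_{xx}$ is locally bounded and is a weak solution of
\begin{equation}\label{meq}
m_\tau=(\Lambda_mm_x+\Lambda_pm)_x .
\end{equation}
The coefficients are locally bounded, and $\Lambda_m=|\pi(A)|^2/2$ is locally bounded away from $0$. The De Giorgi--Nash estimate \cite[Theorem III.10.1]{LSU} gives local H\"older bounds on $m$ up to $\tau=0$. Bounds on the H\"older norm of $p$ follow by interpolation with \eqref{ub}. None of these bounds involves the derivative of $k$.

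\step{Third step} \emph{passage to the limit.} For fixed $k$, Schauder's estimates now bound $p$ in $C^{1+\alpha/2,2+\alpha}_{loc}([0,T]\times(0,\infty))$, uniformly in $n$. A subsequence of the solutions $u=u^n$ converges in $C^{1,2}_{loc}$ to a solution $v$ of \eqref{HJB}. This solution is concave, has $v_x>0$ and satisfies (iv), and $v_{xx}$ is locally Lipschitz in $x$. The function $-v_{xx}\ge0$ solves \eqref{meq} and is positive at $\tau=0$, so it is positive everywhere by the Harnack inequality \cite{AS}. If $K$ is a cone, $G$ is smooth, and so is $v$ by the usual bootstrap. By \eqref{ub} and \eqref{zero}, $v\to U(0)$ as $x\to0$, uniformly in time.

\step{Fourth step} \emph{verification.} We return to calendar time and start at $(0,x)$; other starting times are identical. Let $\xi\le X_T$ be admissible, with strategy $h$. Let $A^n$ be associated with $u^n$, and let $Q^n$ have drift $q=-ku^n_x\pi(A^n)(s,X_s)$. By \eqref{Gb}, $|q|\le|\theta|$. Under $Q^n$, the drift of $u^n(s,X_s)+\int_0^s\frac{|q|^2}{2k}$ equals
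\[
u_x^n\Big(\theta\cdot h-\frac{A^n}2|h|^2-G(A^n)\Big)+\frac k2(u^n_x)^2|h-\pi(A^n)|^2 .
\]
By \eqref{strong}, this is at most $\frac12u^n_{xx}|h-\pi(A^n)|^2\le0$. The process is bounded below by $U_n(0)$, so
\begin{equation}\label{ver}
E_{Q^n}\Big[U(\xi)+\int_0^T\frac{|q|^2}{2k}ds\Big]+\frac12E_{Q^n}\int_0^T|u_{xx}^n|\,|h-\pi(A^n)|^2ds\le u^n(0,x).
\end{equation}
In particular $V\le v$.

Conversely, the feedback $\pi(A)$ built from $v$ is locally Lipschitz. It defines a wealth process $X$ up to its exit from $(0,\infty)$. This process is a nonnegative local martingale under the measure with drift $-\theta$, so it can exit only at $0$, where we stop it. It\^o's formula gives the dynamics in (ii) for $Y=v(s,X_s)$. As $\phi$ is bounded, $Y$ stays finite. Thus $0$ is not reached if $U(0)=-\infty$, and in all cases $Y_T=U(X_T)$ has all exponential moments. By \eqref{square}, $\Y(U(X_T))=v(0,x)$, and the infimum is attained at $q=-k\phi$. Hence $V=v$, the whole sequence $u^n$ converges, and (i), (iv) and (v) are proved.

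If $(h,\xi)$ is optimal, the second expectation in \eqref{ver} tends to $0$. The drifts of the $Q^n$ are uniformly bounded, so the integral tends to $0$ in $P$-probability. Fatou's lemma and $V_{xx}<0$ give $h=\pi(A(s,X_s))$ a.e.\ on $\{X>0\}$. Since nonnegative wealth is absorbed at $0$, this proves the uniqueness in (ii). Finally, replacing $k$ by $\hat k$ in the first expectation of \eqref{ver} changes it by at most $\frac{|\theta|^2}2\int_0^T|1/k-1/\hat k|\,ds$. By symmetry, (iii) follows. \hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem{AHS} E.~W. Anderson, L.~P. Hansen and T.~J. Sargent, A quartet of semigroups for model specification, robustness, prices of risk, and model detection, \emph{J. Eur. Econ. Assoc.} 1 (2003), 68--123.
\bibitem{AS} D.~G. Aronson and J. Serrin, Local behavior of solutions of quasilinear parabolic equations, \emph{Arch. Ration. Mech. Anal.} 25 (1967), 81--122.
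\bibitem{BMS} G. Bordigoni, A. Matoussi and M. Schweizer, A stochastic control approach to a robust utility maximization problem, in \emph{Stochastic Analysis and Applications}, Abel Symp. 2, Springer, 2007, 125--151.
\bibitem{Bo} C. Borell, Monotonicity properties of optimal investment strategies for log-Brownian asset prices, \emph{Math. Finance} 17 (2007), 143--153.
\bibitem{Br} S. Browne, Reaching goals by a deadline: digital options and continuous-time active portfolio management, \emph{Adv. Appl. Probab.} 31 (1999), 551--577.
\bibitem{CK} J. Cvitani\'c and I. Karatzas, Convex duality in constrained portfolio optimization, \emph{Ann. Appl. Probab.} 2 (1992), 767--818.
\bibitem{FMM} W. Faidi, A. Matoussi and M. Mnif, Maximization of recursive utilities: a dynamic maximum principle approach, \emph{SIAM J. Financial Math.} 2 (2011), 1014--1041.
\bibitem{Fo} H. F\"ollmer, An entropy approach to the time reversal of diffusion processes, Lecture Notes in Control and Inform. Sci. 69, Springer, 1985, 156--163.
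\bibitem{GS} L.~P.~D.~M. Garces and Y. Shen, Robust optimal investment and consumption strategies with portfolio constraints and stochastic environment, arXiv:2407.02831.
\bibitem{Go} C. Gollier, Portfolio choices and asset prices: the comparative statics of ambiguity aversion, \emph{Rev. Econ. Stud.} 78 (2011), 1329--1344.
\bibitem{GZ} C. Gollier and R.~J. Zeckhauser, Horizon length and portfolio risk, \emph{J. Risk Uncertain.} 24 (2002), 195--212.
\bibitem{GV} S.~J. Grossman and J.-L. Vila, Optimal dynamic trading with leverage constraints, \emph{J. Financ. Quant. Anal.} 27 (1992), 151--168.
\bibitem{Ho} D.~G. Hobson, Volatility misspecification, option pricing and superreplication via coupling, \emph{Ann. Appl. Probab.} 8 (1998), 193--205.
\bibitem{KZ} S. K\"allblad and T. Zariphopoulou, On the Black's equation for the risk tolerance function, arXiv:1705.07472.
\bibitem{KM} S. Karlin and J. McGregor, Coincidence probabilities, \emph{Pacific J. Math.} 9 (1959), 1141--1164.
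\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{LR} Q. Lin and F. Riedel, Optimal consumption and portfolio choice with ambiguity, arXiv:1401.1639.
\bibitem{Ma} P.~J. Maenhout, Robust portfolio rules and asset pricing, \emph{Rev. Financ. Stud.} 17 (2004), 951--983.
\bibitem{MMM} A. Matoussi, H. Mezghani and M. Mnif, Robust utility maximization under convex portfolio constraints, \emph{Appl. Math. Optim.} 71 (2015), 313--351.
\bibitem{Sk} C. Skiadas, Robust control and recursive utility, \emph{Finance Stoch.} 7 (2003), 475--489.
\bibitem{St} T. Strzalecki, Temporal resolution of uncertainty and recursive models of ambiguity aversion, \emph{Econometrica} 81 (2013), 1039--1074.
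\bibitem{VX} G. Vardas and A. Xepapadeas, Uncertainty aversion, robust control and asset holdings, working paper, University of Crete, 2004.
\bibitem{Xia} J. Xia, Risk aversion and portfolio selection in a continuous-time model, \emph{SIAM J. Control Optim.} 49 (2011), 1916--1937.
\end{thebibliography}

\end{document}
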